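\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\renyi}{R\'enyi }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aset}{A^n_\epsilon}
\newcommand{\Pin}{P^n_\epsilon}
\newcommand{\Ein}{E^n_\epsilon}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\ttheta}{\tilde{\theta}}

\begin{document}
\title{A Short Proof of the MDL Risk Bound\\ for Lasso with Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawakita and Takeuchi extended Barron and Cover's theory of minimum
description length (MDL) estimation to supervised learning, and obtained
finite-sample risk and regret bounds for lasso with Gaussian random design.
A simpler proof of these bounds is given, for the same range of
regularization coefficients. The original proof quantizes the parameter
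space, constructs a code on the grid, and rounds each parameter to the grid
at random. All three steps are replaced by one observation: if a penalized
maximum is not attained at the center of the $\ell_1$ penalty, then one of
$2p$ translations of the center multiplies it by at least $4p$, where $p$ is
the number of features. Hence its expectation is at most $2$, and both bounds
follow. A shorter estimate of the probability of the typical set is also
given. It gains a factor of two and corrects a step of the original argument
that requires independent features.
\end{abstract}

\section{Introduction}
The MDL principle \cite{rissanen} selects the hypothesis that compresses the
data best. Barron and Cover's theory (BC theory) \cite{bc} supports it by
bounding the risk of the resulting estimator by the redundancy of a two-stage
code. The theory concerns countable models. Barron et al.\ \cite{bhll,cb}
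carried it over to continuous parameters, including lasso \cite{tibshirani}
with fixed design.

Kawakita and Takeuchi \cite{kt,kticml} treated random design. Their result
has two parts. The general part \cite[Theorems 7 and 8]{kt} gives risk and
regret bounds for every penalty that is `$\epsilon$-risk valid'. The lasso
part \cite[Theorem 10]{kt} gives explicit bounds for Gaussian features, for
finite sample size $n$ and feature number $p$. Nearly all of the work lies in
the second part. Statement numbers and comments below refer to the 2016 text
\cite{kt}.

We prove both parts from the definitions. The general part takes a few lines,
and we claim no new idea for it. Our contribution is the proof of the lasso
part. What has to be bounded there is the expectation of an $\ell_1$-penalized
maximum of random variables $e^{G(\theta)}$, each of mean at most one. We let
the center $a$ of the penalty vary, and write $M(a)$ for the maximum. The
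first-order condition at a maximizer gives, for a suitable $\delta>0$,
\begin{equation}\label{recursion}
 M(a)\le e^{G(a)}+\frac{1}{4p}\sum_{v\in\{\pm e_1,\dots,\pm e_p\}}M(a+\delta v),
\end{equation}
where $e_j$ is the $j$th coordinate vector. The weights in the sum add up to
$1/2$, so that the expectation is at most the solution $2$ of $m=1+m/2$. This
reproduces the constants $\log 4p$ and $\log 2$ of \cite{kt}. The only tools
are one-variable calculus and the inequalities of Jensen and Markov.

One point of \cite[Theorem 10]{kt} needs a correction. Its remainder terms
use a product formula that is derived for independent features. We recover
those terms for independent features, and also for arbitrarily correlated
features as soon as $n\ge 7\epsilon^{-2}\log(4p/3)$, where $\epsilon$ is the
width of the typical set. A counterexample shows that some such restriction
is necessary for the risk bound.

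Section \ref{setting} fixes the setting and Section \ref{review} recalls
earlier arguments. The results are stated in Section \ref{main} and proved in
Section \ref{proofs}. Section \ref{conclusion} concludes. The appendix
contains the counterexample, which is not used in the proofs.

\section{Penalized Estimator in Supervised Learning}\label{setting}
The data $(x^n,y^n)$ have density $q_*(x^n)p_*(y^n|x^n)$, and $E$ denotes
expectation under it. Given a model $\{p_\theta(y^n|x^n):\theta\in\Theta\}$
and a penalty $L(\theta|x^n)$, let $\htheta$ be a measurable minimizer in
\[
 R:=\min_{\theta\in\Theta}
 \Bigl\{\log\frac{p_*(y^n|x^n)}{p_\theta(y^n|x^n)}+L(\theta|x^n)\Bigr\}.
\]
In \cite{kt}, $R$ is written $\log(p_*/p_2)$ and is called the regret. Its
mean has the form of a redundancy. The loss is the \renyi divergence of order
$\lambda\in(0,1)$,
\[
 d^n_\lambda(p_*,p_\theta):=-\frac{1}{1-\lambda}
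 \log E\Bigl[\Bigl(\frac{p_\theta(y^n|x^n)}{p_*(y^n|x^n)}\Bigr)^{1-\lambda}\Bigr],
\]
understood to be finite. For i.i.d.\ data and models it equals $n$ times its
single-sample version $d_\lambda$.

A set $\Aset$ of designs $x^n$ with $\Pin:=\Pr(x^n\in\Aset)>0$ is given and is
called the typical set. We write $I_A$ for its indicator and $\Ein$ for
expectation conditional on it. Throughout the paper,
\[
 \beta,\epsilon\in(0,1),\qquad \lambda\in(0,1-\beta],\qquad \tau>0 .
\]

\section{Barron and Cover's Theory and Its Extensions}\label{review}
BC theory rests on the random function
\[
 G(\theta):=\beta\Bigl\{d^n_\lambda(p_*,p_\theta)
 -\log\frac{p_*(y^n|x^n)}{p_\theta(y^n|x^n)}\Bigr\}.
\]
Since $\beta\le1-\lambda$, Jensen's inequality gives
$E[(p_\theta/p_*)^\beta]\le
(E[(p_\theta/p_*)^{1-\lambda}])^{\beta/(1-\lambda)}
=e^{-\beta d^n_\lambda(p_*,p_\theta)}$. That is,
\begin{equation}\label{meanone}
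 E\bigl[e^{G(\theta)}\bigr]\le1\qquad\text{for each fixed }\theta .
\end{equation}
The quantity to be controlled is the excess of the loss over the regret,
$\Delta:=d^n_\lambda(p_*,p_{\htheta})-R$. It satisfies
\begin{equation}\label{defS}
 \beta\Delta=G(\htheta)-\beta L(\htheta|x^n)
 \le S:=\sup_{\theta\in\Theta}\{G(\theta)-\beta L(\theta|x^n)\}.
\end{equation}
Thus the problem is to pass from a fixed $\theta$ to a supremum. For countable
$\Theta$ one bounds the supremum by a sum \cite{bc}; see \cite{bk} for a
recent account. Risk validity \cite{bhll,cb} reduces a continuous model to a
countable one. The following version of it is due to \cite{kt}.

\begin{definition}[$\epsilon$-risk validity]\label{erv}
The penalty $L$ is $\epsilon$-risk valid if there are a countable set
$\widetilde\Theta\subset\Theta$ and a function $\tilde L$ on it, neither
depending on the data, such that
$\sum_{\ttheta}e^{-\beta\tilde L(\ttheta)}\le1$ and
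\[
 S\le\sup_{\ttheta\in\widetilde\Theta}\{G(\ttheta)-\beta\tilde L(\ttheta)\}
 \qquad\text{for all }x^n\in\Aset\text{ and all }y^n .
\]
\end{definition}
In \cite{kt} this is required for every $q_*$ in a class, with
$\widetilde\Theta$ and $\tilde L$ depending on $q_*$. Only the true $q_*$
matters below. For $\ell_1$ penalties, validity is verified in \cite{cb,kt} by
coding a lattice and rounding $\theta$ to it at random.

Two later works are close to ours. Gr\"unwald and Mehta \cite{gm} bound the
risk by a generalized Shtarkov integral, a quantity of the same kind as
$E[I_Ae^S]$. So the idea of aiming at an exponential moment rather than at a
code is not new. Miyaguchi and Yamanishi \cite{my}, in a study of minimax
regret, bound $\ell_1$-penalized Shtarkov integrals without a grid, and they
use a one-sided curvature bound as we do. They pass to quadratic surrogates,
separate the coordinates, and construct a `spike-and-tails' measure whose
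mixture dominates the maximum. Inequality (\ref{recursion}) compares the
maximum with its own translates, so no dominating code or mixture has to be
constructed. We are not aware of an earlier use of it.

\section{Main Results}\label{main}
\subsection{Bounds for a General Penalty}
The first theorem contains Theorems 7 and 8 of \cite{kt}. We state it so that
it can be applied without Definition \ref{erv}.

\begin{theorem}[risk and regret bounds]\label{general}
Suppose that
\begin{equation}\label{moment}
 E\bigl[I_Ae^{\beta\Delta}\bigr]\le1 .
\end{equation}
Then
\begin{gather}
 \Ein\bigl[d^n_\lambda(p_*,p_{\htheta})\bigr]
 \le\Ein[R]+\frac1\beta\log\frac1{\Pin},\label{risk}\\
 \Pr\bigl(d^n_\lambda(p_*,p_{\htheta})-R\ge n\tau\bigr)
 \le e^{-n\tau\beta}+1-\Pin .\label{regret}
\end{gather}
Every $\epsilon$-risk valid penalty satisfies (\ref{moment}).
\end{theorem}

\subsection{Bounds for Lasso in Random Design}\label{lassosec}
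Let the rows of the $n\times p$ matrix $X=(x_{ij})$ be i.i.d.\ $N(0,\Sigma)$
with $\Sigma$ non-singular. Let $Y=X\theta^*+\xi$, where
$\xi\sim N(0,\sigma^2I_n)$ is independent of $X$. The model is
$p_\theta=N(X\theta,\sigma^2I_n)$ with $\theta\in\R^p$. Put
\[
 w_j:=\Bigl(\frac1n\sum_{i=1}^nx_{ij}^2\Bigr)^{1/2},\qquad
 \|\theta\|_{w,1}:=\sum_{j=1}^pw_j|\theta_j|,\qquad
 \Aset:=\Bigl\{x^n:\ 1-\epsilon\le\frac{w_j^2}{\Sigma_{jj}}\le1+\epsilon
 \text{ for all }j\Bigr\}.
\]
With $L(\theta|x^n)=n(\mu_1\|\theta\|_{w,1}+\mu_2)$, the estimator $\htheta$
is lasso with column normalization, and
\[
 r:=\frac Rn=\min_{\theta\in\R^p}\Bigl\{
 \frac{\|Y-X\theta\|_2^2-\|Y-X\theta^*\|_2^2}{2n\sigma^2}
 +\mu_1\|\theta\|_{w,1}+\mu_2\Bigr\}.
\]
The condition on the coefficients is that of \cite[Theorem 10]{kt}:
\begin{equation}\label{mu}
 \mu_1\ge\sqrt{\frac{\log4p}{n\beta\sigma^2(1-\epsilon)}\cdot
 \frac{\lambda+8\sqrt{1-\epsilon^2}}{4}},\qquad
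 \mu_2\ge\frac{\log2}{n\beta}.
\end{equation}

\begin{lemma}[exponential moment]\label{key}
Under (\ref{mu}), $E[I_Ae^S]\le1$.
\end{lemma}

\begin{lemma}[probability of the typical set]\label{typical}
Let $\rho:=\exp(-\frac n2(\epsilon-\log(1+\epsilon)))$. Then
\[
 \Pin\ge1-p\rho\ge1-pe^{-n\epsilon^2/7}.
\]
If $\rho<1/2$, and if either $\Sigma$ is diagonal or $p\rho\le3/4$, then also
$\Pin\ge(1-2\rho)^p$.
\end{lemma}

By (\ref{defS}), Lemma \ref{key} implies (\ref{moment}). Hence Theorem
\ref{general} and the two lemmas give the following theorem at once.

\begin{theorem}[lasso]\label{lasso}
Assume (\ref{mu}). For all $n$, $p$, $\Sigma$ and $\theta^*$,
\begin{gather}
 \Ein\bigl[d_\lambda(p_*,p_{\htheta})\bigr]
 \le\Ein[r]-\frac{\log\Pin}{n\beta},\label{lassorisk}\\
 \Pr\bigl(d_\lambda(p_*,p_{\htheta})\le r+\tau\bigr)
 \ge\Pin-e^{-n\tau\beta}.\label{lassoregret}
\end{gather}
In both bounds, $\Pin$ may be replaced by any positive lower bound from Lemma
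\ref{typical}. The probability in (\ref{lassoregret}) is always at least
$1-(p+1)e^{-n\kappa}$, where $\kappa:=\min\{\epsilon^2/7,\tau\beta\}$.
\end{theorem}

Theorem 10 of \cite{kt} is printed with $(1-2\rho)^p$ in place of $\Pin$,
which presupposes $\rho<1/2$. The argument there establishes
(\ref{lassorisk}) and (\ref{lassoregret}), and then bounds $\Pin$ by
multiplying probabilities over the columns of $X$ \cite[Section V-H]{kt}. The
columns are independent only when $\Sigma$ is diagonal. Theorem \ref{lasso}
gives the printed statement in that case. It also gives it for every $\Sigma$
when $p\rho\le3/4$, which includes all cases where the estimate $1-2p\rho$ of
\cite[Lemma 2]{kt} is positive.

For correlated features with $p\rho>3/4$, the printed risk bound is false in
general (Proposition \ref{counter} in the appendix), and (\ref{lassorisk}) is
its corrected form. In that range the printed confidence level of the regret
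bound is below $e^{-3/2}$. We neither prove nor refute that level, and assert
only (\ref{lassoregret}).

\section{Proofs of Theorem and Lemmas}\label{proofs}
\subsection{Proof of Theorem \ref{general}}
This is the standard argument of BC theory, as in \cite{bhll,kt}.
\begin{proof}
By (\ref{moment}) and Jensen's inequality,
$\beta\Ein[\Delta]\le\log\Ein[e^{\beta\Delta}]\le\log(1/\Pin)$, which is
(\ref{risk}). By (\ref{moment}) and Markov's inequality,
$\Pr(\Delta\ge n\tau,\ x^n\in\Aset)\le e^{-n\tau\beta}$, which gives
(\ref{regret}). If $L$ is $\epsilon$-risk valid, then
$I_Ae^{\beta\Delta}\le\sum_{\ttheta}e^{-\beta\tilde L(\ttheta)}e^{G(\ttheta)}$
by (\ref{defS}), and this sum has mean at most one by (\ref{meanone}).
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{keyproof}
We record two elementary properties of $G$, derive (\ref{recursion}), and take
expectations.
\begin{proof}
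Replace $y_i,\ x_{ij},\ \theta_j,\ \mu_1$ by
$y_i/\sigma,\ x_{ij}/\sqrt{\Sigma_{jj}},\
\theta_j\sqrt{\Sigma_{jj}}/\sigma,\ \sigma\mu_1$.
This changes neither $S$ nor $I_A$, so we may assume $\sigma=1$ and
$\Sigma_{jj}=1$ for all $j$. With
\[
 K:=\sqrt{1+\epsilon}+\frac{\lambda}{8\sqrt{1-\epsilon}},\qquad
 \delta:=\frac{\mu_1}{K},
\]
the first condition in (\ref{mu}) reads
\begin{equation}\label{gain}
 \frac{n\beta\mu_1^2\sqrt{1-\epsilon}}{2K}\ge\log4p .
\end{equation}

\emph{Step 1: growth and curvature of $G$.}
Let $u=\theta-\theta^*$ and $c=\lambda(1-\lambda)$. For one sample $(x,y)$,
the mean of $(p_\theta/p_*)^{1-\lambda}$ given $x$ is $e^{-c(x^Tu)^2/2}$. Since
$x^Tu\sim N(0,u^T\Sigma u)$, its unconditional mean is
$(1+c\,u^T\Sigma u)^{-1/2}$. Thus
\begin{equation}\label{explicit}
 d_\lambda(p_*,p_\theta)=\frac{\log(1+c\,u^T\Sigma u)}{2(1-\lambda)},\qquad
 G(\theta)=n\beta\,d_\lambda(p_*,p_\theta)
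 +\frac\beta2\|\xi\|_2^2-\frac\beta2\|Y-X\theta\|_2^2 .
\end{equation}
As $\beta\le1-\lambda$ and $c\,u^T\Sigma u\le\|u\|_1^2$, we get
\begin{equation}\label{growth}
 e^{G(\theta)}\le e^{\beta\|\xi\|_2^2/2}\,(1+\|\theta-\theta^*\|_1)^n .
\end{equation}
As a function of $\theta_j$ alone, $1+c\,u^T\Sigma u=b(1+t^2)$, where $b\ge1$
is its minimum and $t=\sqrt{c/b}\;\theta_j+\text{const}$. Because
\[
 \frac{d^2}{dt^2}\log(1+t^2)=-\frac14+\frac{(t^2-3)^2}{4(1+t^2)^2}\ge-\frac14 ,
\]
we have $\partial^2d_\lambda/\partial\theta_j^2\ge-\lambda/8$. Hence, for
$x^n\in\Aset$ and all $\theta$,
\begin{equation}\label{curv}
 \frac{\partial^2G}{\partial\theta_j^2}
 \ge-n\beta\Bigl(w_j^2+\frac\lambda8\Bigr)\ge-n\beta w_jK .
\end{equation}

\emph{Step 2: moving the center.}
For $a\in\R^p$ define
\[
 M(a):=\sup_{\theta\in\R^p}
 \exp\bigl\{G(a+\theta)-n\beta\mu_1\|\theta\|_{w,1}\bigr\}.
\]
Let $x^n\in\Aset$. By (\ref{growth}) the supremum is attained at some
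$\theta$. If $\theta=0$, then $M(a)=e^{G(a)}$. Otherwise choose $j$ with
$\theta_j\ne0$ and put $v=\operatorname{sign}(\theta_j)e_j$. By the
first-order condition in $\theta_j$, the derivative of $G$ at $a+\theta$ in
the direction $v$ equals $n\beta\mu_1w_j$. Taylor's formula, (\ref{curv}) and
(\ref{gain}) now give
\[
 G(a+\delta v+\theta)-G(a+\theta)
 \ge n\beta w_j\Bigl(\mu_1\delta-\frac{K\delta^2}{2}\Bigr)
 =\frac{n\beta\mu_1^2w_j}{2K}\ge\log4p .
\]
The same $\theta$ competes in the supremum $M(a+\delta v)$, with the same
penalty. Therefore $M(a+\delta v)\ge4p\,M(a)$. In both cases
(\ref{recursion}) holds.

\emph{Step 3: taking expectations.}
Let $m(a):=E[I_AM(a)]$. We have
$1+\|a+\theta-\theta^*\|_1\le(1+\|a-\theta^*\|_1)(1+\|\theta\|_1)$, the
function $(1+t)^ne^{-n\beta\mu_1\sqrt{1-\epsilon}\,t}$ is bounded on $t\ge0$,
and $E[e^{\beta\|\xi\|_2^2/2}]<\infty$ since $\beta<1$. So (\ref{growth})
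gives
\[
 m(a)\le C(1+\|a-\theta^*\|_1)^n
\]
with a finite $C$ independent of $a$. By (\ref{recursion}) and
(\ref{meanone}), $m(a)\le1+\frac12\max_vm(a+\delta v)$, that is,
\[
 2\,(m(a)-2)\le\max_v\,(m(a+\delta v)-2).
\]
Applying this $k$ times, starting from $a=0$, we obtain
$2^k(m(0)-2)\le C(1+k\delta+\|\theta^*\|_1)^n$ for every $k$. Hence
$m(0)\le2$. Finally, $e^S=e^{-n\beta\mu_2}M(0)\le M(0)/2$ by (\ref{mu}).
\end{proof}

\subsection{Some Remarks on the Proof of Lemma \ref{key}}
The facts in Step 1 are essentially known. The closed form of $d_\lambda$
appears in \cite[Section V-G]{kt}, where it is credited to A.~R.~Barron and
where differentiating it directly is suggested. The constant $\lambda/8$ is
that of \cite[Lemma 6]{kt}. Random rounding moves all coordinates at once, and
\cite{kt} bounds the whole Hessian matrix for that purpose. We move along one
axis, so one scalar derivative is enough.

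Steps 2 and 3 are the new part. They replace the quantized space, the code and
its Kraft inequality, the rounding distribution and its three moment
properties, and the separate estimates of loss, likelihood and codelength in
\cite[Section V-F]{kt}. Their ingredients are classical. The first-order
condition is the usual one for $\ell_1$ penalties, $\log M$ is a
Pasch--Hausdorff envelope of $G$ \cite[Chapter 9]{rw}, and the doubling
argument is a discrete maximum principle.

Although no code was used, the coding interpretation is not lost. Fix the data
with $x^n\in\Aset$, start at $a=0$, and repeat the move of Step 2 until
$M(a)=e^{G(a)}$. Each move multiplies $M$ by at least $4p$, while $M$ grows
polynomially by (\ref{growth}). So the process stops after some number $k$ of
moves, at a point $\delta z$ with $z\in\mathbb{Z}^p$ and $\|z\|_1\le k$. Then
\[
 S\le G(\delta z)-\beta\tilde L(\delta z),\qquad
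 \beta\tilde L(\delta z):=\|z\|_1\log4p+\log2 .
\]
At most $(2p)^l$ points of $\mathbb{Z}^p$ have $\|z\|_1=l$, so
$\sum_ze^{-\beta\tilde L(\delta z)}\le1$. Thus the penalty is $\epsilon$-risk
valid, which recovers \cite[Lemma 1]{kt} and the code of \cite{cb}.

\subsection{Proof of Lemma \ref{typical}}
We adapt the familiar proof, by a shift of the variable, that a standard
normal $Z$ satisfies $\Pr(|Z|>t)\le e^{-t^2/2}$. Finer results on Gamma tails
can be found in \cite{harremoes}.
\begin{proof}
Since $nw_j^2/\Sigma_{jj}$ is $\chi^2_n$, the density of
$V=\log(w_j^2/\Sigma_{jj})$ is proportional to $e^{-\phi(t)}$, where
$\phi(t)=\frac n2(e^t-1-t)$. For $t$ and $h$ of the same sign,
\[
 \phi(t+h)-\phi(t)-\phi(h)=\frac n2(e^t-1)(e^h-1)\ge0 .
\]
Let $h_\pm=\log(1\pm\epsilon)$, and note that
$\phi(h_-)\ge n\epsilon^2/4\ge\phi(h_+)=-\log\rho$. Shifting the variable of
integration by $h_+$ and by $h_-$ gives
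\[
 \Pr(V>h_+)+\Pr(V<h_-)\le\rho\Pr(V>0)+\rho\Pr(V<0)=\rho .
\]
The union bound yields $\Pin\ge1-p\rho$. Next, $\rho\le e^{-n\epsilon^2/7}$
because
\[
 \epsilon-\log(1+\epsilon)=\epsilon^2\int_0^1\frac{t\,dt}{1+\epsilon t}
 \ge(1-\log2)\epsilon^2\ge\frac{2\epsilon^2}{7}.
\]
Now let $\rho<1/2$. If $\Sigma$ is diagonal, independence gives
$\Pin\ge(1-\rho)^p\ge(1-2\rho)^p$. If $p\rho\le3/4$, then
$1-p\rho\ge e^{-2p\rho}\ge(1-2\rho)^p$, since the concave function
$1-t-e^{-2t}$ is non-negative at $t=0$ and at $t=3/4$.
\end{proof}

\section{Conclusion}\label{conclusion}
The risk and regret bounds of Kawakita and Takeuchi for lasso follow from the
recursion (\ref{recursion}), with no quantization, code or randomization.
Apart from (\ref{meanone}), Steps 2 and 3 use the model only through the growth
bound (\ref{growth}) and the coordinatewise curvature bound (\ref{curv}). They
therefore apply to other designs and likelihoods for which bounds of these two
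forms can be checked.

\appendix[A Counterexample for Correlated Features]
We show that the last term of (\ref{lassorisk}) cannot always be replaced by a
finite quantity independent of $\Sigma$ and $\theta^*$, such as
$-p\log(1-2\rho)/(n\beta)$. The reason is that conditioning on $\Aset$ can hide
the signal.

\begin{proposition}\label{counter}
Let $\epsilon=0.01$ and $\sigma=1$, and fix any $n$, for instance one with
$\rho<1/2$. There is a $p$ with the following property. For any fixed
$\lambda,\beta,\mu_1,\mu_2$ satisfying (\ref{mu}), there is a sequence of pairs
$(\Sigma,\theta^*)$, with $\Sigma$ non-singular, along which $\Ein[r]$ is
bounded above and $\Ein[d_\lambda(p_*,p_{\htheta})]\to\infty$.
\end{proposition}
\begin{proof}
Let $\mathcal N$ be a finite set of unit vectors in $\R^n$ such that every unit
vector is within distance $0.1$ of $\mathcal N$, and let $p=3|\mathcal N|$. For
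$0<\eta<0.01$ define $\gamma,s>0$ by $\gamma^2=(0.99+\eta)/1.01$ and
$s^2=1-\gamma^2$. Then $\gamma>0.99$ and $s^2>1/101$. Let the $n\times n$
matrix $H$ and the vector $h\in\R^n$ have independent $N(0,1/n)$ entries. Let
the columns of $X_0/\sqrt n$ be
\[
 Hv,\qquad\gamma Hv+sh,\qquad\gamma Hv-sh\qquad(v\in\mathcal N).
\]
The rows of $X_0$ are i.i.d.\ centered Gaussian, with a covariance $\Sigma_0$
of unit diagonal. The event $X_0\in\Aset$ says that all the displayed vectors
have squared norm in $[0.99,1.01]$. It has positive probability, since these
inequalities are strict at $h=0$, $H=\alpha I_n$ with
$0.99/\gamma^2<\alpha^2<1.01$.

We claim that $t:=s\|h\|_2\le\eta$ on this event. The operator norm satisfies
$\|H\|\le\sqrt{1.01}+0.1\|H\|$, so $\|H\|<1.12$. Hence the least singular value
of $H$ is at least $\sqrt{0.99}-0.112>0.88$, and some $v\in\mathcal N$ satisfies
$h^THv\ge0.9\|H^Th\|_2\ge0.79\|h\|_2$. For this $v$, the upper bound on
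$\|\gamma Hv+sh\|_2^2$ gives $t^2\le1.01-0.99\gamma^2<0.04$. The lower bound on
$\|\gamma Hv-sh\|_2^2$ then gives
\[
 0.99\le1.01\gamma^2-1.5\,t+t^2\le0.99+\eta-1.3\,t ,
\]
which proves the claim.

Let $\theta^*$ have entries $\pm1/(2\eta)$ at one fixed pair of columns
$\gamma Hv_0\pm sh$, and zeros elsewhere. Then $X_0\theta^*=\sqrt n\,sh/\eta$.
So $\theta^{*T}\Sigma_0\theta^*=s^2/\eta^2$, whereas $\|X_0\theta^*\|_2^2\le n$
whenever $X_0\in\Aset$.

To make the covariance non-singular, put
$X=\sqrt{1-\zeta}\,X_0+\sqrt\zeta\,X_1$, where $X_1$ is an independent matrix
of i.i.d.\ standard normal entries. Then $\Sigma=(1-\zeta)\Sigma_0+\zeta I_p$.
As $\zeta\to0$, we have $I_A(X)\to I_A(X_0)$ almost surely, and
$I_A(X)\|X\theta^*\|_2^2\le1.01n/\eta^2$. By bounded convergence we can choose
$\zeta=\zeta(\eta)\in(0,1/2)$ with $\Ein\|X\theta^*\|_2^2\le2n$, and hence
$\Ein\|Y\|_2^2\le3n$.

Comparing $\htheta$ with $\theta=0$ in the definition of $r$ gives
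\[
 \Ein[r]\le\frac32+\mu_2,\qquad
 \mu_1\sqrt{0.99}\;\Ein\|\htheta\|_1\le\frac32 .
\]
By Markov's inequality, $\|\Sigma^{1/2}\htheta\|_2\le\|\htheta\|_1\le4/\mu_1$
with conditional probability at least $1/2$. On the other hand,
$\|\Sigma^{1/2}\theta^*\|_2^2\ge1/(202\eta^2)$. By (\ref{explicit}),
$\Ein[d_\lambda(p_*,p_{\htheta})]\to\infty$ as $\eta\to0$.
\end{proof}

\end{document}
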